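# Local Maxima of Restricted Polynomial Programs Are Easy to Find and, under ETH, Hard to Recognize

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a sum of $t$ terms, each a product of factors $x_i$ and $1-x_j$ in distinct variables. Rogaway showed that, under a complexity assumption, the maximum of $f$ on $[0,1]^n$ cannot be approximated. We ask for a *local* maximum instead, in the sense of calculus and with no nondegeneracy assumption. We find one, at a vertex of the cube, in deterministic polynomial time. Deciding whether a *given* point is a local maximum can be done in time $n^{\log_2 t}$ times a polynomial. This is not improvable to polynomial time under the Exponential Time Hypothesis (ETH), and under its strong form the leading constant in the exponent is optimal.

## 1 Introduction

When a global optimum is out of reach, one usually settles for a local one. Rogaway [15] gave a simple class of continuous programs whose global optima are out of reach: maximize

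$$f(x)=\sum_{k=1}^{t}\ \prod_{i\in A_k}x_i\prod_{j\in B_k}(1-x_j),\qquad A_k\cap B_k=\emptyset, \tag{1}$$

over $[0,1]^n$. We call these *restricted programs*. His reduction, combined with Zuckerman's theorem on cliques [19], makes their maxima NP-hard to approximate within $t^{1-\epsilon}$. Can their local maxima be found?

Most of what is known about local optima is negative. Murty and Kabadi [11] showed that recognizing one is coNP-hard for quadratic programs. Ahmadi and Zhang [3] showed that finding one is NP-hard for a quadratic over a polytope. Their argument applies to (1) as soon as the terms $x_i(1-x_i)$ are permitted (see Section 6). Even finding a Karush–Kuhn–Tucker point of a quadratic on a box is CLS-complete [5].

The positive results we know need low degree or nondegeneracy. Local optima can be recognized in polynomial time for unconstrained cubics [2], and for quadratics that are convex along the edges of a box [6]. If a multilinear polynomial never takes equal values at adjacent vertices, its local maxima are the vertices that beat their neighbors (compare [14]), and ordinary local search [8] applies.

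Restricted programs have unbounded degree and many ties. For example, the polynomial that Rogaway attaches to a graph counts the sinks of an orientation. At a regular tournament on $2s+1$ nodes, all its derivatives of order less than $s$ vanish and no single flip helps. Yet this point is a global minimum and not a local maximum. Breaking ties by a perturbation creates false answers: the origin is a local maximum of $x_1x_2-\epsilon(x_1+x_2)$ for every $\epsilon>0$, but not of $x_1x_2$.

We prove the following about restricted programs.

- **Finding.** For each fixed $d\ge1$, a deterministic polynomial-time algorithm finds a vertex that maximizes $f$ among all points of the cube within $\ell_1$-distance $\frac12t^{-1/d}$ of it (Theorem 1). The exponent of the running time is linear in $d$, which is necessary under ETH (Theorem 3).
- **Recognizing.** Local maximality of a given rational point is decidable in time $n^{\log_2t}$ times a polynomial. The problem is therefore not coNP-hard unless NP has quasi-polynomial algorithms. Under ETH it is not in P, and under the strong hypothesis the exponent $\log_2 t$ cannot be reduced by a constant factor (Theorem 2).

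We also show that the form of the terms matters. For a multilinear polynomial given by an arbitrary formula, with polynomially bounded integer values at the vertices, a local maximum can be found in randomized polynomial time. Finding one *at a vertex* is NP-hard (Theorem 4).

The lower bound for recognition obstructs the obvious algorithm, which would test its current point and then stop or improve. Our algorithm instead moves, without changing $f$, to a vertex where the test is easy. A covering lemma shows that every minimal way off a plateau is described by a pair of terms. A potential function then steers us to a vertex with only polynomially many such descriptions. The logarithmic bound in the covering lemma is in the spirit of rank concentration in identity testing [1]. The steering uses the method of conditional expectations [4].

## 2 Framework for Local Optimization

### 2.1 Local Maxima

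All points lie in $[0,1]^n$, where $n\geq 2$. A *vertex* is a point of $\{0,1\}^n$. We write $L$ for the input length.

**Definition 2.1** *For $\rho>0$, a point $p$ is a* $\rho$-local maximum *of $f$ if $f(z)\le f(p)$ for all $z\in[0,1]^n$ with $\|z-p\|_1\le\rho$. It is a* local maximum *if this holds for some $\rho>0$.*

Some lower bounds use the hypotheses of Impagliazzo and Paturi [7]. ETH says that, for some $\delta>0$, 3-SAT on $\nu$ variables has no $O(2^{\delta\nu})$-time algorithm. SETH says that for every $\epsilon>0$ there is a $k$ such that $k$-SAT has no $O(2^{(1-\epsilon)\nu})$-time algorithm.

### 2.2 Exits

Fix a multilinear $f$ and a point $p$, and let $F=\{i:0<p_i<1\}$. For a set $S$ disjoint from $F$, let $p\oplus S$ be $p$ with the coordinates in $S$ flipped. The *face of $S$* is the set of points that agree with $p$ outside $F\cup S$.

**Definition 2.2** *The set $S$ is* flat *at $p$ if $f$ is constant on the face of $S$. An* exit *at $p$ is an inclusion-minimal set that is not flat. An exit $S$* falls *if $f(p\oplus S)<f(p)$.*

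At a vertex, an exit is a set of flips that changes $f$ although no proper subset does. At a fractional point the empty set may be an exit, and then it does not fall.

## 3 Preliminaries

### 3.1 Two Local Optimization Problems

A *term* is one of the products in (1). Terms may repeat. A *weighted* program also has an integer coefficient on each term, of either sign and written in binary.

FIND LOCAL MAXIMUM
*Instance:* A restricted program $f$.
*Solution:* Any local maximum of $f$.

RECOGNIZE LOCAL MAXIMUM
*Instance:* A restricted program $f$ and a rational point $p$.
*Question:* Is $p$ a local maximum of $f$?

### 3.2 Properties of Multilinear Polynomials

The first proposition is standard. Part (b) is the rounding step used in [15].

**Proposition 3.1** *Let $f$ be multilinear.*

*(a) Let $x$ be a vertex and $z$ a point. If the random set $Y$ contains each $i$ independently with probability $|z_i-x_i|$, then $f(z)=\mathbf E f(x\oplus Y)$.*

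*(b) Any point can be moved to a vertex, one coordinate at a time, without decreasing $f$.*

*(c) If $f$ has a local maximum in the relative interior of a face, then $f$ is constant on that face.*

**Proof:** Parts (a) and (b) hold because $f$ is affine in each variable. For (c), take a small box in the face, centered at the local maximum. The value at the center is the mean of the values at the corners, so all these values are equal. They determine $f$ on the face. ■

The next proposition is a multilinear form of the Newton diagram test for extrema [18]. We write $y^S=\prod_{i\in S}y_i$.

**Proposition 3.2** *A point $p$ is a local maximum of a multilinear $f$ if and only if every exit at $p$ falls.*

**Proof:** Describe a point $z$ by $u=z_F$ and by $y_i=|z_i-p_i|$ for $i\notin F$. Expand

$$f(z)-f(p)=\sum_S g_S(u)\,y^S,$$

with each $g_S$ multilinear. A set $S$ is flat exactly when $g_{S'}$ is the zero polynomial for all $S'\subseteq S$. So the exits are the minimal $S$ with $g_S\ne0$. On the face of an exit,

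$$f(z)-f(p)=g_S(u)\,y^S. \tag{2}$$

In particular, $g_S(p_F)=f(p\oplus S)-f(p)$.

Suppose an exit $S$ does not fall. Then $g_S$ takes positive values arbitrarily near $p_F$. This is clear if $g_S(p_F)>0$, and follows from Proposition 3.1(c) if $g_S(p_F)=0$. By (2), $p$ is not a local maximum.

Suppose all exits fall. Assign each $S'$ with $g_{S'}\neq0$ to an exit that it contains. Grouping the expansion accordingly gives $f(z)-f(p)=\sum_S y^Sh_S(z)$, summed over the exits, with $h_S(p)=g_S(p_F)<0$. Near $p$, every summand is at most zero. ■

**Proposition 3.3** *For a weighted program, a rational point $p$ and a set $S$, one can decide in polynomial time whether $S$ is an exit at $p$.*

**Proof:** It suffices to test $S$ and the sets $S\setminus\{i\}$ for flatness. A set is flat exactly when $(f-f(p))^2$ sums to zero over the vertices of its face. Expand the square. On vertices, a product of two terms is zero or the indicator of a subcube, so each resulting sum is computed by counting free coordinates. ■

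Finally, negative signs can be removed. If a term has factors $\ell_1,\dots,\ell_s$, then

$$-\ell_1\cdots\ell_s=-1+\sum_{j=1}^s\ell_1\cdots\ell_{j-1}(1-\ell_j). \tag{3}$$

Up to an additive constant, a negated term of degree $s$ is thus a sum of $s$ terms.

## 4 The Complexity of Finding a Local Maximum

The two lemmas of this section hold for weighted programs. Add a term with index $0$ and $A_0=B_0=\emptyset$, so that $f-f(p)$ is a linear combination of terms $0,\dots,t$.

At a point $p$, let $P_k$ be the set of variables whose factor in term $k$ equals $0$. Let $Q_k$ be the set whose factor equals $1$. In the coordinates of Proposition 3.2, term $k$ is a function of $u$ times

$$y^{P_k}\prod_{i\in Q_k}(1-y_i).$$

We write $\triangle$ for symmetric difference.

**Lemma 4.1 (covering)** *Let $S$ be an exit at $p$. Then*

$$\sum_{l:\,P_l\subseteq S}2^{-|S\setminus P_l|}\ \ge\ 1. \tag{4}$$

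*Moreover, for every $l$ there is a $k$ with*

$$P_k\subseteq S\subseteq P_k\cup(Q_k\triangle Q_l). \tag{5}$$

**Proof:** Fix $u$ with $\gamma=g_S(u)\ne0$. Then (2) becomes a polynomial identity

$$\gamma\,y^S=\sum_{k:\,P_k\subseteq S}\gamma_k\,y^{P_k}\prod_{i\in Q_k\cap S}(1-y_i)$$

with real coefficients $\gamma_k$.

Take any $Z\subseteq S$, multiply both sides by $\prod_{i\in Z}(1+y_i)$, and compare coefficients of $y^S$. On the left the coefficient is $\gamma$. On the right, each summand is a product of univariate factors. If $i\in S\setminus P_k$ lies outside $Q_k\triangle Z$, then the factor in $y_i$ is $1$ or $1-y_i^2$, and summand $k$ contributes nothing. Hence

$$\text{for every }Z\subseteq S\text{ there is a }k\text{ with }P_k\subseteq S\text{ and }S\setminus P_k\subseteq Q_k\triangle Z.$$

For a fixed $k$, the last condition determines $Z$ on $S\setminus P_k$. It therefore holds for a $2^{-|S\setminus P_k|}$ fraction of the sets $Z$, which gives (4). Taking $Z=Q_l\cap S$ gives (5). ■

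A vertex can have superpolynomially many exits, as Section 5 shows. The next lemma lets us avoid such vertices.

**Lemma 4.2** *Given a vertex, one can compute in polynomial time a vertex $x$ with the same value of $f$, together with the list of all exits at $x$. The list has at most $n+(t+1)^2$ members.*

**Proof:** We maintain a vertex $x$ and a set $R$ of frozen coordinates. The sets $P_k$ and $Q_k$ refer to the current $x$. For $0\le k,l\le t$, define the *candidates*

$$\mathcal C_{kl}=\bigl\{S\subseteq R:\ (P_k\cup P_l)\cap R\ \subseteq\ S\ \subseteq\ P_k\cup(Q_k\triangle Q_l)\bigr\}$$

and the potential

$$\Phi=\sum_{k,l}\ \sum_{S\in\mathcal C_{kl}}2^{-|S\setminus P_l|}.$$

Membership in $\mathcal C_{kl}$ is a separate condition on each coordinate. So $\Phi=\sum_{k,l}\prod_{i\in R}w_{kl}(i)$, where $w_{kl}(i)$ is given by this table.

| | $i\in P_l$ | $i\in Q_l$ | $i$ not in term $l$ |
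|---|:-:|:-:|:-:|
| $i\in P_k$ | $1$ | $1/2$ | $1/2$ |
| $i\in Q_k$ | $1$ | $1$ | $3/2$ |
| $i$ not in term $k$ | $0$ | $3/2$ | $1$ |

Thus $\Phi$ is computable in polynomial time and depends only on the frozen coordinates.

Flipping $x_i$ exchanges the roles of $P$ and $Q$ at coordinate $i$. It pairs the entries of the table as $(1,1)$, $(\frac12,1)$, $(\frac12,\frac32)$ and $(0,\frac32)$, and it fixes the bottom right entry. In every case the mean of $w_{kl}(i)$ over the two values of $x_i$ is at most $1$. Consequently, when $i$ is added to $R$, one of the two values of $x_i$ does not increase $\Phi$.

Start with $R=\emptyset$, so that $\Phi=(t+1)^2$, and run the following loop.

> While some $i\notin R$ has $f(x\oplus\{i\})=f(x)$, add $i$ to $R$ and give $x_i$ a value that minimizes $\Phi$.

The loop runs at most $n$ times and never changes $f(x)$. At the end $\Phi\le(t+1)^2$. Also $\{i\}$ is an exit for every $i\notin R$, so every other exit is contained in $R$.

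Let $S\subseteq R$ be an exit. By (5), for each $l$ with $P_l\subseteq S$ there is a $k$ with $S\in\mathcal C_{kl}$. By (4), $S$ then contributes at least $1$ to $\Phi$. So there are at most $(t+1)^2$ such exits.

It remains to list them. Call a triple $(k,l,S)$ *heavy* if $S\in\mathcal C_{kl}$ and $2^{-|S\setminus P_l|}\ge1/(t+1)$. By (4) and (5), every exit inside $R$ occurs in a heavy triple. By the bound on $\Phi$, there are at most $(t+1)^3$ heavy triples.

Each nonempty $\mathcal C_{kl}$ consists of all sets between two known sets, and its heavy members are those of size at most $|P_l\cap R|+\log_2(t+1)$. They can be generated in polynomial time each. We generate them all and keep those that pass the test of Proposition 3.3. ■

**Theorem 1.** *Given a restricted program $f$, a rational point $p$ and an integer $d\ge1$, a deterministic algorithm finds, in time $n^d\,\mathrm{poly}(L)$, a vertex $x$ with $f(x)\ge f(p)$ that is a $\frac12t^{-1/d}$-local maximum. In particular,* FIND LOCAL MAXIMUM *is solvable in polynomial time.*

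**Proof:** Round $p$ to a vertex by Proposition 3.1(b), and repeat the following. Apply Lemma 4.2 to get a vertex $x$ and its exits. For each exit $S$, examine every $Y\supseteq S$ with $|Y\setminus S|<d$. If one of these has $f(x\oplus Y)>f(x)$, move to $x\oplus Y$. If none does, output $x$.

A round takes time $n^d\,\mathrm{poly}(L)$. At vertices $f$ takes values in $\{0,\dots,t\}$, so there are at most $t+1$ rounds.

Let $x$ be the output, and put $\Delta(Y)=f(x\oplus Y)-f(x)$. If $Y$ contains no exit, then $\Delta(Y)=0$. If $Y$ is an exit, then $\Delta(Y)\le-1$. If $\Delta(Y)>0$, then $\Delta(Y)\le t$ and $Y$ contains an exit $S$ with $|Y\setminus S|\ge d$.

Now let $\|z-x\|_1\le\rho=\frac12t^{-1/d}$. Put $y_i=|z_i-x_i|$ and draw $Y$ as in Proposition 3.1(a). By union bounds, every set $S$ satisfies

$$\Pr[Y=S]\ge y^S(1-\rho),\qquad \Pr\bigl[Y\supseteq S,\ |Y\setminus S|\ge d\bigr]\le y^S\rho^d.$$

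Therefore

$$f(z)-f(x)=\mathbf E\,\Delta(Y)\le\sum_{\text{exits }S}y^S\bigl(t\rho^d-(1-\rho)\bigr)\le0,$$

because $t\rho^d=2^{-d}\le\frac12\le1-\rho$. ■

With large coefficients, the problem is exactly as hard as discrete local search.

**Corollary 4.3** *For weighted programs, finding a local maximum is* PLS*-complete.*

**Proof:** One round of the algorithm with $d=1$ takes polynomial time. It returns either a better vertex or, by Proposition 3.2, a local maximum. This reduces the problem to one in PLS.

Conversely, finding a cut that no single flip improves, in a graph with integer edge weights, is PLS-complete [16]. Let $c(x)$ be the multilinear polynomial for the weight of a cut, and put $f=2c+\sum_i x_i$. Adjacent vertices have values of opposite parity, so every local maximum is a vertex by Proposition 3.1(c). A flip that increases $c$ also increases $f$. So every local maximum of $f$ is a locally optimal cut. ■

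## 5 The Complexity of Recognition and of Larger Neighborhoods

Two of our lower bounds use the same polynomial. We group the variables of a formula as Pătraşcu and Williams do for dominating set [13]. The resulting witnesses have logarithmically many elements, as in the problems of [12].

Let $\varphi$ be a CNF formula with $\nu$ variables and $m$ clauses. Split its variables into $r$ nearly equal parts, and let $G_j$ be the set of assignments to part $j$. Introduce a variable $y_a$ for each $a\in G_1\cup\dots\cup G_r$. The number $n$ of these variables satisfies

$$2^{\nu/r}\le n\le r2^{\lceil\nu/r\rceil}.$$

Let $H_C$ be the set of those $a$ that satisfy clause $C$. Write $G_J=\bigcup_{j\in J}G_j$ and $N(B)=\prod_{a\in B}(1-y_a)$, and define

$$g=\sum_{J\subseteq\{1,\dots,r\}}(-1)^{|J|}\Bigl(N(G_J)-2\sum_C N(G_J\cup H_C)\Bigr).$$

Identify a vertex with its support $Y$. Let $v(Y)$ be the number of clauses satisfied by no member of $Y$. Inclusion–exclusion gives

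$$g(Y)=\begin{cases}1-2v(Y)&\text{if $Y$ meets every }G_j,\\ 0&\text{otherwise.}\end{cases} \tag{6}$$

By (3), $g$ is, up to a constant, a restricted program with at most $2^r(2m+1)n$ terms.

**Theorem 2.**

*(a)* RECOGNIZE LOCAL MAXIMUM *is decidable in time $n^{\log_2t}\,\mathrm{poly}(L)$, even for weighted programs.*

*(b) Under ETH it is not decidable in time $L^{o(\log L)}$. Under SETH it is not decidable in time $n^{(1-\epsilon)\log_2t}\,\mathrm{poly}(L)$ for any $\epsilon>0$. Both bounds hold for restricted programs with $p=0$.*

*(c) Given a restricted program and a rational $0<\rho\le\frac12t^{-1/2}$, it is* coNP*-hard to decide whether the origin is a $\rho$-local maximum.*

For the radii in (c), Theorem 1 with $d=2$ still finds a $\rho$-local maximum in polynomial time.

**Proof:** (a) By (4), every exit at $p$ consists of some $P_l$ and at most $\log_2(t+1)$ further coordinates. Try all such sets, and apply Propositions 3.3 and 3.2.

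(b) By (6), the exits of $g$ at the origin are the sets with exactly one member in each $G_j$. These are the assignments to $\varphi$, and an exit falls exactly when its assignment violates a clause. So the origin is a local maximum if and only if $\varphi$ is unsatisfiable.

For bounded clause width we may assume $m=\nu^{O(1)}$. Taking $r=\lceil\sqrt\nu\,\rceil$ gives $L=2^{O(\sqrt\nu)}$, so $L^{o(\log L)}=2^{o(\nu)}$. Taking $r=\lceil\nu^{2/3}\rceil$ gives

$$\log_2n\le(1+o(1))\nu^{1/3},\qquad\log_2t\le(1+o(1))\nu^{2/3},\qquad L=2^{o(\nu)}.$$

Then $n^{(1-\epsilon)\log_2t}\,\mathrm{poly}(L)\le2^{(1-\epsilon+o(1))\nu}$. In both cases the instance is built in time $2^{o(\nu)}$.

(c) Take a graph with $n$ nodes, edge set $E$ and clique number $\omega$, and an integer $s\ge2$. Put

$$M=100n^2,\qquad f=\sum_i(1-x_i)+M\sum_{ij\in E}x_ix_j,\qquad\rho=\frac{2}{M(1-1/s)}.$$

Here $t\le Mn^2$, so $\rho\le4/M\le\frac12t^{-1/2}$. The Motzkin–Straus theorem [10] says that the maximum of $\sum_{ij\in E}x_ix_j$ over nonnegative $x$ with sum $\sigma$ is $\frac12\sigma^2(1-1/\omega)$. The origin is therefore a $\rho$-local maximum exactly when $\frac12M\rho(1-1/\omega)\le1$, that is, when $\omega\le s$. ■

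We now show that the radius in Theorem 1 must be paid for in the exponent.

**Theorem 3.** *Assume ETH. There is a $c>0$ such that, for every sufficiently large fixed $d$, no algorithm finds a $\frac12t^{-1/d}$-local maximum of a restricted program in time $O((nt)^{cd})$. This holds even if fractional points may be output.*

**Proof:** Let $\varphi$ be a 3-CNF formula, so that we may assume $m=O(\nu^3)$. Put $r=\lfloor d/4\rfloor$ and

$$h=2n\,g-4nm\sum_{j}\sum_{\{a,b\}\subseteq G_j}y_ay_b-\sum_a y_a,$$

where the inner sum is over pairs of distinct elements. By (3), $h$ is, up to a constant, a restricted program with $O(mn^3)$ terms. So $t\le n^4$ for large $\nu$.

Adjacent vertices have values of opposite parity, so every local maximum of $h$ is a vertex $Y$. If $Y$ has two members in one $G_j$, deleting one of them lowers $g$ by at most $2m$ and hence increases $h$. Suppose instead that $Y$ is nonempty, has at most one member in each $G_j$, and is not a complete satisfying assignment. Then $g(Y)\le0$, and deleting any member makes $g$ zero and increases $h$. So the only possible local maxima are the origin and the satisfying assignments.

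Suppose $S$ is a satisfying assignment. Let $\rho=\frac12n^{-1/r}$, which is at most $\frac12t^{-1/d}$. Give the coordinates in $S$ the value $\rho/r$ and all others the value $0$. At this point, for large $\nu$,

$$h=2n(\rho/r)^r-\rho=2(2r)^{-r}-\rho>0=h(0).$$

The origin is then not a valid output. Thus $\varphi$ is satisfiable exactly when the output differs from the origin.

For large $d$ we have $d\le5r$, so $(nt)^{cd}\le n^{25cr}=O(2^{25c\nu})$. Building the instance takes time $n^{O(1)}=2^{O(\nu/r)}$. Let $\delta$ be the constant in ETH. Taking $c=\delta/25$ and $d$ large gives a contradiction. ■

## 6 The Complexity of More General Objective Functions

The terms in (1) are multilinear, and their factors have a special form. Both features are needed for Theorem 1.

For multilinearity, we adapt the argument of Ahmadi and Zhang [3]. Let a graph have adjacency matrix $A$ and independence number $\alpha$. For an integer $s\ge2$, put

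$$q(x)=2\Bigl(\sum_ix_i\Bigr)^2-(2s-1)\,x^{\mathsf T}(A+I)x.$$

The minimum of $x^{\mathsf T}(A+I)x$ on the unit simplex is $1/\alpha$ [10]. If $\alpha<s$, then $q<0$ on the cube away from the origin, and by homogeneity the origin is the only local maximum. If $\alpha\ge s$, the origin is not a local maximum. The squares in $q$ have negative coefficients, and $-x_i^2=x_i(1-x_i)-x_i$. So, by (3), finding a local maximum becomes NP-hard once the terms $x_i(1-x_i)$ are allowed.

If we keep multilinearity and give up the special form, fractional local maxima remain easy to find. Local maxima at vertices always exist, by Proposition 3.1(b), but they become hard to find.

**Theorem 4.** *Consider multilinear polynomials that are given by arithmetic formulas with rational constants and that take integer values in $[-W,W]$ at the vertices, where $W$ is given in unary.*

*(a) A randomized polynomial-time algorithm finds a local maximum with probability at least $2/3$.*

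*(b) Finding a vertex that is a local maximum is* NP*-hard.*

**Proof:** (a) A nonzero multilinear polynomial vanishes at a random point of $\{\frac1{M+1},\dots,\frac M{M+1}\}^n$ with probability at most $n/M$ [17]. This gives a randomized test for flatness.

At the current vertex $x$, use $n$ such tests to grow a maximal flat set $F$. Choose a random grid point $p$ in the relative interior of its face. The exits at $p$ are the singletons $\{i\}$ with $i\notin F$. For each of them, $f(p\oplus\{i\})-f(x)$ is a nonzero polynomial in $p_F$, so its value is nonzero except with probability $n/M$.

If all these values are negative, $p$ is a local maximum by Proposition 3.2. If one is positive, round that $p\oplus\{i\}$ to a vertex better than $x$ and repeat. At most $2W+1$ rounds are needed, each with at most $2n$ chances of error. So $M=6n^2(2W+1)$ suffices.

(b) We use the idea of coding for a memory with stuck cells [9]. Let $\varphi$ be a 3-CNF formula with $\nu$ variables and $m$ clauses. Take a field $K$ of characteristic two with $2\nu\le|K|<4\nu$. Fix distinct $\beta_1,\dots,\beta_{2\nu}\in K$ and a nonzero $\mathbf F_2$-linear map $\lambda:K\to\mathbf F_2$.

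For $1\le j\le2\nu$, introduce a block $X_j$ of variables $x_{j,a}$, one for each $a\in K$. At a vertex, block $j$ has a *parity* $\sum_ax_{j,a}\bmod2$ and a *symbol* $s_j=\sum_a a\,x_{j,a}\in K$. The vertex encodes the assignment

$$\sigma_i=\lambda\Bigl(\sum_j\beta_j^{\,i-1}s_j\Bigr),\qquad1\le i\le\nu.$$

Let $v$ be the number of clauses that $\sigma$ violates. Let $f$ be the multilinear polynomial whose value at a vertex is $1-2v$ if all blocks have the same parity, and $0$ otherwise. We may take $W=2m+1$.

We first give a short formula for $f$. Each $\sigma_i$ is the parity of a set of variables. So on vertices $1-2v$ is an explicit linear combination of at most $8m+1$ products $\chi_U=\prod_{e\in U}(1-2x_e)$. On vertices, $\chi_U$ times the indicator that all parities agree equals

$$\prod_j\frac{\chi_{X_j\cap U}+\chi_{X_j\setminus U}}2+\prod_j\frac{\chi_{X_j\cap U}-\chi_{X_j\setminus U}}2.$$

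This is a multilinear formula of polynomial size.

Now suppose $\varphi$ is satisfiable. A vertex with $f<0$ is not a local maximum, since any single flip raises $f$ to $0$.

At a vertex with $f=0$, both parities occur. Let $J$ be the set of blocks with a most frequent parity, so that $\nu\le|J|<2\nu$. By flipping exactly one variable in each block of $J$, we can give these blocks arbitrary symbols. Any $\nu$ columns of the Vandermonde matrix $(\beta_j^{\,i-1})$ are independent, so we can choose the flips to make $\sigma$ satisfy $\varphi$. After all the flips the parities agree and $f=1$. After any proper subset of them both parities still occur and $f=0$. The flips therefore form an exit that does not fall.

Hence every vertex that is a local maximum has $f=1$ and encodes a satisfying assignment. ■
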